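# The Price of Differential Privacy in Optimal Matching and its Application to Matched Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matched learning (M-learning) estimates an individualized treatment rule by pairing treated patients with similar controls and minimizing a weighted loss over the pairs. It is hard to privatize because one record can rearrange all the pairs. We determine how far this effect can be reduced. For $n$ patients and any fixed number of matching covariates, consider the rules whose total within-pair distance is within a factor $\rho$ of the minimum, where $1\le\rho\le\sqrt{\log n/\log\log n}$. We prove that the least possible number of pairs that one record can change is $n^{\Theta(1/\rho^2)}$. The upper bound is attained in polynomial time and improves the exponent $O(1/\rho)$ of hierarchical matching methods. The lower bound holds for matching on a single score, and in the plane it holds even if near-optimality is required only for uniformly random data. The same exponent governs the error of every differentially private release of the resulting M-learning estimate.

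## I. Introduction

Matching is a standard way to compare treatments in observational data. Each treated patient is paired with a control who has similar covariates, and outcomes are compared within pairs. M-learning [2] turns these comparisons into a weighted classification problem whose solution is an individualized treatment rule (ITR).

Giddens et al. [1] developed differentially private weighted empirical risk minimization (wERM), applied it to outcome weighted learning [3], and proposed M-learning as a next step. They showed that the sensitivity of the M-learning estimate is controlled by the number of patients whose loss terms change when one record changes. They did not bound this number for a matching that is recomputed from the data.

For the usual rules, it is of order $n$. If treated patients and controls alternate along a line, moving the leftmost patient to the right end changes every pair of the optimal matching. Matching with replacement does not help, since one control can be the only close neighbor of every treated patient. We therefore ask how stable a matching can be if its pairs must be nearly as close as possible.

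### A. Background

Optimal pair matching [4] minimizes the total covariate distance within pairs. This total bounds the bias of a matched analysis when the expected pair loss is Lipschitz in the covariates. Differential privacy (DP) [5] limits the influence of each record on a released result. A private matched analysis thus calls for both a small total distance and pairs that change little when a record changes.

### B. Related Work

The procedure of [1] extends output perturbation for ERM [6]. Lee and Chen [7] treat private ERM with covariate balancing weights. Private treatment effect estimates have been based on weighting [8], propensity score blocking [9], and exact matching on discrete covariates [10]. The sensitivity of approximately maximum matchings in graphs is studied in [11], [12]. There the objective is cardinality, and a constant fraction of the pairs may be given up.

For minimum-distance matching, random quadtrees give an $O(\log n)$ approximation [13], [14]. Hierarchies with $k$ levels give an $O(k)$ approximation in the plane from local problems of size $n^{O(1/k)}$ [15], [16]. Goranci et al. [17] obtain this trade-off for dynamic matching, and show that a ratio below 2 requires linear update time. These results suggest sensitivity $n^{O(1/\rho)}$. We know of no earlier $o(k)$ ratio at such a sensitivity, and of no polynomial lower bound for every constant ratio.

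Our algorithm uses the shifted hierarchies of these works. Its random linear perturbation is related to follow-the-perturbed-leader [18] and to the Steiner point in convex body chasing [19]. Our planar test functions follow the stopped multiscale construction of Ajtai, Komlós and Tusnády [20].

### C. Our Contributions

First, we give a matching rule with $k$ levels, sensitivity $k^{O(d)}(dn)^{O(d/k)}$, and approximation ratio $O(d\sqrt k)$ in dimension $d$. It yields a DP procedure for M-learning, and it can precede any DP analysis of paired data.

Second, we prove that the square root is optimal. The proof covers a single covariate, and also a randomized trial with two independent uniform covariates.

Third, we show that no other privacy mechanism avoids this cost. For constant $\rho$, the M-learning estimate built on a $\rho$-optimal matching cannot be released with the usual worst-case error $O(1/(n\epsilon))$. The correct order is $n^{\Theta(1/\rho^2)}/(n\epsilon)$.

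## II. Preliminaries

Distances between matching covariates, and Lipschitz constants, refer to the $\ell_1$ norm. Another choice of norm changes $\rho$ by a factor independent of $n$.

### A. Matching Rules

A dataset $D$ has $n$ records $(\mathbf z_i,\mathbf x_i,y_i,B_i)$. Here $\mathbf z_i\in[0,1]^d$ holds the matching covariates, $\mathbf x_i\in\mathbb R^p$ holds the features used by the ITR, $y_i\in\{-1,1\}$ is the treatment, and $B_i\in[0,1]$ is the benefit. The *design* is $Z=(\mathbf z_i,y_i)_{i\le n}$. We write $d_{ij}=\|\mathbf z_i-\mathbf z_j\|_1$.

**Definition 1 (Matching rule).** A matching rule maps a design to a random set $M$ of disjoint pairs $(i,j)$ with $y_i=1$ and $y_j=-1$. It is *complete* if it always matches the entire smaller arm. Let $\mathrm{cost}(M)=\sum_{(i,j)\in M}d_{ij}$, and let $\mathrm{OPT}$ be the least cost of a complete matching. A complete rule is *$\rho$-optimal* if, on every design,
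$$\mathbb E\,\mathrm{cost}(M)\le\rho\,(\mathrm{OPT}+1).\tag{1}$$

The additive 1 is $O(1/n)$ per patient. Rules do not see the benefits. We write $\pi_{ij}=P((i,j)\in M)$.

Two datasets are *neighbors* if one is obtained from the other by replacing a record.

**Definition 2 (Sensitivity).** A rule has sensitivity at most $L$ if its outputs on any two neighbors can be coupled so that, with probability one, each has at most $L$ pairs missing from the other. A pair containing the replaced record counts as missing.

### B. Matched Learning (M-learning)

Let $\sigma_{ij}=\mathrm{sign}(B_i-B_j)$ and $w_{ij}=g(|B_i-B_j|)$ for a nonnegative function $g$.

**Definition 3 (M-learning [2], for pair matching).** Given a loss $\ell$ and $\gamma>0$, the estimate based on $M$ is
$$\hat{\boldsymbol\theta}_M=\arg\min_{\boldsymbol\theta}\sum_{(i,j)\in M}\frac{w_{ij}}2\Big\{\ell(\sigma_{ij}\mathbf x_i^\top\boldsymbol\theta)+\ell(\sigma_{ij}\mathbf x_j^\top\boldsymbol\theta)\Big\}+\frac\gamma2\|\boldsymbol\theta\|_2^2.\tag{2}$$
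The estimate $\hat{\boldsymbol\theta}_\pi$ is defined by summing instead over all pairs with multipliers $\pi_{ij}$.

For a deterministic rule the two estimates coincide. The simplest instance is governed by the *sign statistic*
$$S(D)=\sum_{i,j}\pi_{ij}\,\mathrm{sign}(B_i-B_j).\tag{3}$$
To see this, take $p=1$, $\mathbf x_i=1$, $g\equiv1$, $\gamma=n$, and the Huber loss of [1] with parameter $1/2$. This loss is convex, differentiable, and equal to $1-t$ for $t\le1/2$. On $|\theta|\le1/2$ the objective is a constant plus $n\theta^2/2-\theta S$. Since $|S|\le n/2$, we get $\hat\theta_\pi=S/n$.

### C. Differential Privacy (DP)

**Definition 4 ($(\epsilon,\delta)$-DP).** A mechanism $\mathcal A$ is $(\epsilon,\delta)$-DP if $P(\mathcal A(D)\in E)\le e^\epsilon P(\mathcal A(D')\in E)+\delta$ for all neighbors $D,D'$ and events $E$. The case $\delta=0$ is $\epsilon$-DP [5].

## III. Differentially Private M-learning

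### A. Regularity Conditions

The results on matching hold for arbitrary designs. For the learning step we use the conditions of [1].

**Assumption 5.** We have $\|\mathbf x_i\|_2\le1$ and $0\le g\le W$. The loss $\ell$ is convex and differentiable, with $|\ell'|\le1$.

### B. The Matching Algorithm

Fix an integer $k\ge2$ and put
$$a=\max\{2k,\lceil(dn)^{1/(k-1)}\rceil\},\qquad b=a+2,\qquad N=a^{k-1}.$$
A *level-$j$ cell* is a cube $b^j(\mathbf v+[0,1]^d)$ with $\mathbf v\in\mathbb Z^d$. To keep records away from cell boundaries, we rewrite $k$-digit base-$a$ integers in base $b$:
$$\psi\Big(\sum_{i=0}^{k-1}t_ia^i\Big)=\sum_{i=0}^{k-1}(t_i+1)b^i.$$
The digits $0$ and $b-1$ never occur on the right.

For a *tilt* $\boldsymbol\xi\in[-\frac12,\frac12]^d$, a directed segment from $\mathbf u$ to $\mathbf v$ has tilted cost
$$c_{\boldsymbol\xi}(\mathbf u,\mathbf v)=\|\mathbf v-\mathbf u\|_1+\boldsymbol\xi^\top(\mathbf v-\mathbf u).$$
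This lies between $1/2$ and $3/2$ times its length.

A *plan* for a cell $Q$ is a finite family of directed segments in $Q$. Each treated record in $Q$ starts one segment, each control in $Q$ ends one, and all other endpoints lie on $\partial Q$. A cheapest plan pairs some records and joins each remaining record to $\partial Q$ as cheaply as possible. Its *residual* $\mu_Q$ is the signed measure with an atom $+1$ at the boundary endpoint of each unpaired treated record, and $-1$ at that of each unpaired control.

All ties are broken by fixed rules. For matchings and flows, we use a fixed lexicographic perturbation of the edge costs, which makes optima unique.

> **Algorithm 1: Tilted hierarchical matching**
>
> 1. Compute an optimal complete matching. Keep the records it matches and forget its pairs.
> 2. Draw $\mathbf s$ uniformly from $\{0,\dots,N-1\}^d$ and, independently, $\boldsymbol\xi$ uniformly from $[-\frac14,\frac14]^d$. Place record $i$ at $\mathbf u_i=\psi(\mathrm{round}(N\mathbf z_i)+\mathbf s)$, coordinatewise. Let $m=\sum_iy_i\delta_{\mathbf u_i}$, summed over the kept records.
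> 3. For each cell $Q$ of level $j=1,\dots,k$, compute the cheapest plan under $c_{\boldsymbol\xi}$ for **all** kept records in $Q$. Round the atoms of $\mu_Q$ to the grid $b^{j-2}\mathbb Z^d$, giving $\tilde\mu_Q$. At level $k+1$, put $\tilde\mu_Q=\mu_Q=0$.
> 4. At level 1, put $\nu_Q=m|_Q-\tilde\mu_Q$. At levels $2,\dots,k+1$, put $\nu_Q=\sum_{Q'}\tilde\mu_{Q'}-\tilde\mu_Q$, summed over the children of $Q$.
> 5. For each cell $Q$ of level $j$, find the integer flow of least total length with net outflow $\nu_Q$ in the complete directed graph on $Q\cap b^{j-3}\mathbb Z^d$. Let $H$ be the multigraph formed by all these flows.
> 6. At each point, the *arrivals* are its treated records and incoming arcs, and the *departures* are its controls and outgoing arcs. Link them by an independent uniform bijection.
> 7. From each treated record, follow links and arcs to a control. Output these pairs.

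Each $\nu_Q$ has total mass zero, and $\sum_Q\nu_Q=m$. Hence arrivals and departures are equally numerous at each point. The trails in Step 7 are arc-disjoint and end at distinct controls, so the rule is complete. Only cells containing records need processing. For fixed $d$ and $k=O(\log n)$, the algorithm uses polynomially many arithmetic operations.

The ratio $O(k)$ of earlier hierarchies comes from paying $O(\mathrm{OPT})$ at every level. Here the optimal plan values increase with the level and stay below $O(\mathrm{OPT})$. Most plans are therefore nearly optimal for the smaller cells as well. The random tilt forces two nearly optimal plans for a cell to have similar total displacement. This makes their residuals cheap to reconcile.

### C. Guarantees of the Matching Algorithm

Let $L^*(n,d,\rho)$ be the least sensitivity of a $\rho$-optimal rule, with no restriction on running time. The proofs of all results are in Sections V–VII.

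**Theorem 6 (Main result).** There are absolute constants $c,C>0$ such that, for every $d\ge1$, all $n\ge n_0(d)$, and $1\le\rho\le\sqrt{\log n/\log\log n}$,
$$n^{c/\rho^2}\ \le\ L^*(n,d,\rho)\ \le\ n^{Cd^3/\rho^2}.$$

The upper bound follows from an explicit guarantee.

**Theorem 7.** Algorithm 1 is $210\,d\sqrt k$-optimal and has sensitivity at most
$$L=9(k+1)(b^3+1)^d.$$

For fixed $d$, taking $k$ of order $\log n/\log\log n$ gives polylogarithmic sensitivity at ratio $O(\sqrt{\log n/\log\log n})$. By Theorem 6, no rule with polylogarithmic sensitivity has a ratio of smaller order.

### D. Application to M-learning

**Corollary 8 (DP guarantees of M-learning).** Draw $M$ by Algorithm 1, and let $L$ be as in Theorem 7.

(i) Any analysis of the paired records that is $\epsilon/(2L)$-DP with respect to adding or deleting a pair is $\epsilon$-DP with respect to $D$.

(ii) Under Assumption 5, release $\hat{\boldsymbol\theta}^*=\hat{\boldsymbol\theta}_M+\mathbf e$, where $\mathbf e$ has density proportional to $\exp\{-\epsilon\gamma\|\mathbf e\|_2/(2WL)\}$. This release is $\epsilon$-DP, and
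$$\mathbb E\|\hat{\boldsymbol\theta}^*-\hat{\boldsymbol\theta}_M\|_2=\frac{2pWL}{\gamma\epsilon}.$$
The same holds with $\hat{\boldsymbol\theta}_\pi$ in place of $\hat{\boldsymbol\theta}_M$.

For example, $k=30d+1$ gives $\rho=O(d^{3/2})$ and $L=O_d(n^{0.1})$. For fixed $d,p,W,\epsilon$ and $\gamma\asymp n$, the privacy noise is then $O(n^{-0.9})$, while the matching distance is within a constant factor of the best possible.

### E. Theoretical Limits on Utility

The lower bounds need less than small sensitivity. They use only the sign statistic, and they allow some records to be discarded. Put $r=n^{0.9}$.

**Definition 9 (Stability).** For $\Lambda\ge1$, a matching rule is *$\Lambda$-stable* if it always leaves at most $|\sum_iy_i|+r$ records unmatched, and
$$|S(D)-S(D')|\le\Lambda(t+r)$$
whenever $D$ and $D'$ differ in at most $t$ records.

**Theorem 10.** There is an absolute constant $c>0$ such that, for $\rho\ge1$, a $\Lambda$-stable rule has $\Lambda\ge c\,n^{c/\rho^2}$ in each of the following cases.

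(i) The dimension is $d=1$, and (1) holds on every design.

(ii) The dimension is $d=2$, and (1) holds on average when the $\mathbf z_i$ are independent uniform points and the $y_i$ are independent fair signs.

Large sensitivity alone does not rule out a better privacy mechanism. The next result does. Let $\beta^*$ be the infimum of all $\beta$ for which there are a $\rho$-optimal rule and an $(\epsilon,\delta)$-DP mechanism $\mathcal A$ with
$$P(|\mathcal A(D)-S(D)|\le\beta)\ge0.9\quad\text{for every }D.$$

**Corollary 11 (Price of privacy).** Under the conditions of Theorem 6, let $n^{-0.9}\le\epsilon\le1$ and $0\le\delta\le\epsilon/10$. Then, for absolute constants $c,C>0$,
$$\frac{n^{c/\rho^2}}{\epsilon}\ \le\ \beta^*\ \le\ \frac{n^{Cd^3/\rho^2}}{\epsilon}.$$

In the instance following (3), $\hat\theta_\pi=S/n$. The error $n^{\Theta(1/\rho^2)}/(n\epsilon)$ is therefore unavoidable even for an ITR with only an intercept.

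## IV. Discussion

We have determined, up to constants in the exponent, the trade-off between the quality of a pair matching and the privacy cost of analyzing it. Every constant approximation ratio forces polynomial sensitivity, and the best exponent decreases quadratically in the ratio.

The lower bounds concern the release of a matched estimate for a rule that discards few patients. They do not bound the regret of ITR methods that avoid matching or discard a constant fraction of the sample. The privacy guarantee treats $\mathbf z_i$ as a function of record $i$ alone. An estimated matching score should therefore come from independent data or be released privately first.

We have not optimized constants or evaluated the algorithm empirically. The sharp dependence on $d$ remains open, as does the exponent for general metric spaces.

## V. Proof of Theorem 7

### A. Cost

Let $\Omega$ be the least length of a perfect matching of the kept records at their positions $\mathbf u_i$. Write $\mathrm{len}$ for total $\ell_1$ length.

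**Lemma 12 (Embedding).** For $1\le j\le k$, every $\mathbf u_i$ is at distance at least $b^{j-1}$ from the boundary of its level-$j$ cell. Moreover,
$$\mathbb E\,\Omega\le eN(\mathrm{OPT}+\tfrac12),\qquad \mathrm{cost}(M)\le\mathrm{len}(H)/N+\tfrac12.$$

*Proof.* The first claim holds because each base-$b$ digit lies in $\{1,\dots,b-2\}$.

Suppose $t+1<a^k$ and $t$ ends in exactly $q$ digits equal to $a-1$. Then $q\le k-1$ and
$$\psi(t+1)-\psi(t)=1+2\sum_{i=0}^{q-1}b^i\ge1.$$
After the random shift, $t$ is uniform modulo $a^{k-1}$. The expected increment is therefore
$$1+2\sum_{i=0}^{k-2}\frac{b^i}{a^{i+1}}=(b/a)^{k-1}\le e.$$
So $\psi$ never shrinks a distance and stretches it by at most $e$ in expectation. Rounding changes the cost of any matching by at most $(n/2)(d/N)\le1/2$. The bound on $\mathrm{cost}(M)$ follows from the triangle inequality along the arc-disjoint trails. ∎

Now fix $\mathbf s$. For $1\le j\le k$, let $V_Q(\boldsymbol\xi)$ be the cost of the cheapest plan for a level-$j$ cell $Q$. Let $P_j$ be the union of these plans and $V_j(\boldsymbol\xi)$ their total cost. Let $P_{k+1}$ be a perfect matching of length $\Omega$, with tilted cost $V_{k+1}(\boldsymbol\xi)$, and let $P_0$ be empty.

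For $1\le i<j$, cut the segments of $P_j$ along the half-open cells of level $i$. The pieces in a cell $R$ form a plan for $R$, denoted $P_j|_R$. This is because records are interior to level-$i$ cells, while all other endpoints lie on their boundaries. Costs add under cutting. Hence, throughout $[-\frac12,\frac12]^d$,
$$0\le V_1\le\dots\le V_{k+1}\le\tfrac32\Omega,\qquad \mathrm{len}(P_j)\le3\Omega.\tag{4}$$
Each $V_j$ is a minimum of affine functions of $\boldsymbol\xi$, and so is concave. By the length bound, it is $3\Omega$-Lipschitz in each coordinate.

For a plan $P$, let $\mathrm{disp}(P)$ be the sum of $\mathbf v-\mathbf u$ over its segments $\mathbf u\to\mathbf v$. For $4\le j\le k$, define
$$G_j=\sum_{R\text{ of level }j-3}\big\|\mathrm{disp}(P_{j+1}|_R)-\mathrm{disp}(P_j|_R)\big\|_1.$$

**Lemma 13 (Effect of the tilt).** $\ \mathbb E_{\boldsymbol\xi}\sum_{j=4}^kG_j\le45\,d\sqrt k\,\Omega$.

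*Proof.* Let $0<\tau\le1/4$, and let $\mathbf e_l$ be a coordinate vector. For any two plans $P,P'$ for $R$,
$$V_R(\boldsymbol\xi+\tau\mathbf e_l)\le c_{\boldsymbol\xi}(P)+\tau\,\mathrm{disp}_l(P),\qquad V_R(\boldsymbol\xi-\tau\mathbf e_l)\le c_{\boldsymbol\xi}(P')-\tau\,\mathrm{disp}_l(P').$$
Adding these, and doing the same with $P$ and $P'$ exchanged, gives
$$\tau\,|\mathrm{disp}_l(P)-\mathrm{disp}_l(P')|\le c_{\boldsymbol\xi}(P)+c_{\boldsymbol\xi}(P')-V_R(\boldsymbol\xi+\tau\mathbf e_l)-V_R(\boldsymbol\xi-\tau\mathbf e_l).$$
Summing over $R$ and $l$ yields
$$\tau G_j\le d\,(V_j+V_{j+1}-2V_{j-3})(\boldsymbol\xi)+\sum_{l=1}^d\big\{2V_{j-3}(\boldsymbol\xi)-V_{j-3}(\boldsymbol\xi+\tau\mathbf e_l)-V_{j-3}(\boldsymbol\xi-\tau\mathbf e_l)\big\}.$$
The first term telescopes in $j$. By (4), its sum is at most $7dV_{k+1}\le10.5\,d\Omega$.

For the term in braces, view $V_{j-3}$ as a function $f$ of $\xi_l$ alone, and put $F(t)=f(t+\tau)-f(t)$. Then $|F|\le3\Omega\tau$, and the average over $\xi_l$ is
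$$2\int_{-1/4}^{1/4}\{F(t-\tau)-F(t)\}\,dt=2\int_{-1/4-\tau}^{-1/4}F-2\int_{1/4-\tau}^{1/4}F\le12\,\Omega\tau^2.$$
Thus $\mathbb E\sum_jG_j\le d\Omega(10.5/\tau+12k\tau)$. Take $\tau=1/(4\sqrt k)$. ∎

For a signed measure $\nu$ of mass zero, let $\|\nu\|_W$ be the least length of a flow with net outflow $\nu$. Kantorovich duality states that $\|\nu\|_W=\max\int\phi\,d\nu$ over 1-Lipschitz functions $\phi:\mathbb R^d\to\mathbb R$. By construction, $\mathrm{len}(H)=\sum_Q\|\nu_Q\|_W$.

Define $\nu_Q^\circ$ as in Step 4, but with unrounded residuals. For $0\le j\le k$, let $E_j$ be the sum of $\|\nu^\circ_Q\|_W$ over cells of level $j+1$.

**Lemma 14 (From displacement to transport).** We have $E_j\le6\Omega$ for every $j$, and $E_j\le G_j+9d\Omega/b$ for $4\le j\le k$.

*Proof.* Let $P_j^Q$ and $P_{j+1}^Q$ be the parts of $P_j$ and $P_{j+1}$ belonging to a level-$(j+1)$ cell $Q$. The definition of the residual gives, for any $\phi$,
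$$\int\phi\,d\nu_Q^\circ=\sum_{\mathbf u\to\mathbf v\in P_j^Q}\{\phi(\mathbf v)-\phi(\mathbf u)\}-\sum_{\mathbf u\to\mathbf v\in P_{j+1}^Q}\{\phi(\mathbf v)-\phi(\mathbf u)\}.\tag{5}$$
With (4), this proves the first bound.

Let $n_j$ be the number of unpaired records at level $j\ge1$. By Lemma 12 and (4),
$$n_j\le3\Omega/b^{j-1}.\tag{6}$$

Let $j\ge4$. For each $Q$, take a maximizing $\phi$, and let $\bar\phi$ be its moving average over a centered cube of side $b^{j-2}$. Then $|\phi-\bar\phi|\le db^{j-2}/2$. By (6), replacing $\phi$ with $\bar\phi$ in all cells changes the total by at most
$$(n_j+n_{j+1})\,db^{j-2}/2\le3d\Omega/b.$$

Each $\partial_l\bar\phi$ is a moving average of a function bounded by 1. It is therefore bounded by 1 and $2b^{2-j}$-Lipschitz. On a cell $R$ of level $j-3$, it differs from its value at the center by at most $d/b$.

Write the differences in (5) as integrals of $\nabla\bar\phi$ along the segments. On each $R$, replace the gradient by its central value. The resulting expression, summed over $Q$, is at most $G_j$. The error is at most $(d/b)\{\mathrm{len}(P_j)+\mathrm{len}(P_{j+1})\}\le6d\Omega/b$. ∎

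By (6), rounding the level-$j$ residuals moves them a total distance of at most $1.5\,d\Omega/b$. Each residual occurs in two of the measures $\nu_Q$. Since $k/b\le1/2$, Lemmas 13 and 14 give
$$\mathbb E_{\boldsymbol\xi}\,\mathrm{len}(H)\le\big(1.5d+24+4.5d+45d\sqrt k\big)\Omega\le75\,d\sqrt k\,\Omega.$$
Averaging over $\mathbf s$ and applying Lemma 12 proves (1) with $\rho=210\,d\sqrt k$.

### B. Sensitivity

The first two parts of the next lemma are standard consequences of path decompositions [21].

**Lemma 15.**

(a) Suppose maximum-weight matchings are unique. Deleting an unmatched vertex leaves the matching unchanged. Deleting a matched vertex changes the matched status of exactly one other vertex.

(b) Suppose minimum-cost integer flows are unique. Changing the net outflow by $\delta_u-\delta_v$ changes the optimal flow by one unit along one simple path.

(c) Let $|I|=|O|$ and $|I'|=|O'|$. Uniform bijections $I\to O$ and $I'\to O'$ can be coupled so that each has at most $|I\triangle I'|+|O\triangle O'|$ links missing from the other.

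*Proof.* (a) Suppose a component of the symmetric difference of the two optima avoids the deleted vertex. It can then be exchanged in either optimum, and one of the two exchanges is an improvement. So the difference is empty or is a single alternating path starting at the deleted vertex.

(b) Decompose the difference of the optima, with consistent signs on each arc, into one simple path and some cycles. Each cycle can be added to the first optimum or subtracted from the second, and one of these is an improvement. So there are no cycles.

(c) Pass from $(I,O)$ to $(I',O')$ by renaming elements and by deleting or inserting one element on each side. Each operation accounts for two elements of the symmetric differences. Renaming changes one link. To delete $i$ and $o$, remove their links and, unless they were linked to each other, link their former partners. This preserves uniformity and removes at most two links. Insertion is the reverse coupling. ∎

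Run Algorithm 1 on two neighbors with the same $\mathbf s$ and $\boldsymbol\xi$. Regard the replacement as a deletion followed by an insertion.

Step 1 is a maximum-weight matching with weights $dn+1-d_{ij}$. By (a), the kept set changes by at most four insertions and deletions.

A cheapest plan is also a maximum-weight matching. The weight of a pair is the sum of its two boundary costs minus the cost of joining it directly. By (a), inserting or deleting a record in $Q$ changes the set of unpaired records by one element, and hence changes $\tilde\mu_Q$ by one atom. Only one cell per level contains that record.

In total, the measures $\nu_Q$ change by at most $8(k+1)$ atoms. Each $\nu_Q$ has mass zero in both runs, so these changes split into at most $4(k+1)$ terms of the form $\delta_u-\delta_v$. Each graph in Step 5 has $(b^3+1)^d$ vertices. By (b), at most $4(k+1)(b^3+1)^d$ arc copies of $H$ are inserted or deleted.

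An arc copy contributes one arrival and one departure, and a record contributes one of these. By (c), the bijections can be coupled so that each run has at most
$$8(k+1)(b^3+1)^d+4\le L$$
links missing from the other. A trail whose links all persist yields the same pair in both runs. Distinct trails use distinct links, so at most $L$ pairs are missing. This proves Theorem 7. ∎

## VI. Proof of Theorem 10

We show that a stable rule must pay separately for covariate imbalance in each of many ranges of distances. An optimal matching lets these imbalances partly cancel.

For a design $Z$, put $\langle\phi,Z\rangle=\sum_iy_i\phi(\mathbf z_i)$ and $I(Z)=|\sum_iy_i|$. For $0<s<u\le1$, put
$$K_{s,u}(Z)=\sum_{i,j}\pi_{ij}\min(d_{ij},u)\,\mathbb 1(d_{ij}\ge s).$$
If $(u_j)$ is a geometric sequence with ratio at most $1/2$, then
$$\sum_jK_{u_{j+2},u_j}(Z)\le4\,\mathbb E[\mathrm{cost}(M)\mid Z].\tag{7}$$
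Indeed, a pair at distance $x$ contributes $x$ for at most two indices with $u_j>x$, and at most $2x$ in total for the indices with $u_j\le x$.

**Lemma 16.** Let the rule be $\Lambda$-stable, and let $\phi:[0,1]^d\to[-u/2,u/2]$ be 1-Lipschitz. If $Z$ and $Z'$ differ in at most $t$ records, then
$$|\langle\phi,Z\rangle-\langle\phi,Z'\rangle|\le K_{s,u}(Z)+K_{s,u}(Z')+s\Lambda(t+r)+\frac u2\{I(Z)+I(Z')+2r\}.$$

*Proof.* Let $U$ be uniform on $[0,1)$. The quantity
$$\kappa(x-x')=\mathbb E\,\mathrm{sign}\{\mathrm{frac}(x/s+U)-\mathrm{frac}(x'/s+U)\}$$
equals $1-2\,\mathrm{frac}((x-x')/s)$, except that it is zero when $(x-x')/s$ is an integer. Put
$$\chi(x)=\frac s2\{\mathrm{sign}(x)-\kappa(x)\}.$$
This odd function equals $x$ for $|x|<s$ and lies in $[0,s]$ for $x\ge s$. Hence $|x-\chi(x)|\le|x|\,\mathbb 1(|x|\ge s)$.

Let $X(Z)=\sum\pi_{ij}\chi(\phi(\mathbf z_i)-\phi(\mathbf z_j))$. Splitting $\langle\phi,Z\rangle$ into matched pairs and unmatched records gives
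$$|\langle\phi,Z\rangle-X(Z)|\le K_{s,u}(Z)+\frac u2\{I(Z)+r\}.$$

Also, $X(Z)=\frac s2(S_1-\mathbb E_US_2)$, where $S_1$ and $S_2$ are the sign statistics for the benefits
$$B_i=\phi(\mathbf z_i)+\tfrac12\quad\text{and}\quad B_i=\mathrm{frac}(\phi(\mathbf z_i)/s+U).$$
The matching does not depend on the benefits. With either choice, the datasets built on $Z$ and $Z'$ differ in at most $t$ records. Stability gives $|X(Z)-X(Z')|\le s\Lambda(t+r)$. ∎

### A. One Covariate

Let $q$ be the least even integer with $q\ge8\Lambda$, and let $w=\lceil r\rceil$. Suppose $k\ge1$ satisfies $4wq^k\le n$. The functions
$$f_j(x)=(-1)^{\lfloor q^jx\rfloor},\qquad j=1,\dots,k,$$
are constant on the intervals of the partition of $[0,1]$ into $q^j$ equal parts.

For $\boldsymbol\sigma\in\{-1,1\}^k$, build a design $Z_{\boldsymbol\sigma}$ as follows. For each $j$ and each of its $q^j$ intervals, put $w$ records at each endpoint. The left group is treated and the right group is untreated if $\sigma_jf_j=1$ on the interval. Otherwise the roles are reversed. This uses at most $4wq^k$ records. Put the remaining records at 0, split as evenly as possible between the arms.

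On the line, the optimal cost for equal arms is the integral of the absolute difference of their cumulative counts. For uniform $\boldsymbol\sigma$, this gives
$$\mathbb E\,\mathrm{OPT}\le w\int_0^1\mathbb E\Big|\sum_j\sigma_jf_j(x)\Big|\,dx\le w\sqrt k.\tag{8}$$

Let $u_j=q^{-j}$ and $\phi_j(x)=\int_0^xf_j-u_j/2$. This function is 1-Lipschitz and bounded by $u_j/2$. Reversing $\sigma_j$ changes $2wq^j$ records and changes $\langle\phi_j,Z_{\boldsymbol\sigma}\rangle$ by $2w$.

Apply Lemma 16 with $(s,u)=(u_{j+2},u_j)$. Its last two terms total at most $3w\Lambda/q^2+2w/q\le w$. Averaging over $\boldsymbol\sigma$ gives $\mathbb E K_{u_{j+2},u_j}\ge w/2$. By (7), (1) and (8),
$$\frac{kw}8\le\mathbb E\,\mathrm{cost}(M)\le2\rho w\sqrt k,$$
so $k\le256\rho^2$.

The supposition must therefore fail for $k=\lfloor256\rho^2\rfloor+1$. For this $k$ we get $q^k>n^{0.1}/8$. Since $q\le10\Lambda$ and $k\le257\rho^2$, part (i) follows. ∎

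### B. Two Uniform Covariates

**Lemma 17.** There is an absolute constant $c_0>0$ with the following property. Let $v\ge0$ and $q\ge1$ be integers with $2\cdot9^{v+q}\le n$. There are jointly distributed designs $Z,Z'$ and a random function $\phi$ such that:

- each design has the law in Theorem 10(ii);
- the designs differ in at most $\sqrt{2n}\,3^{v+q}$ records in expectation;
- $\phi$ is 1-Lipschitz and $|\phi|\le3^{-v}/2$;
- $\mathbb E\{\langle\phi,Z\rangle-\langle\phi,Z'\rangle\}\ge2c_0\sqrt{qn}$.

*Proof.* Divide the square into $9^l$ equal squares and cut each along its anti-diagonal. Call this triangulation $\mathcal T_l$. Each of its $2\cdot9^l$ triangles is a union of nine triangles of $\mathcal T_{l+1}$.

*The two designs.* Draw $Z$. For $A\in\mathcal T_{v+q}$, put $J_A=\sum_{\mathbf z_i\in A}y_i$. Choose $|J_A|$ records uniformly from the majority arm in $A$ and reverse their treatments. Let $F$ be the set of all reversed records and $Z'$ the resulting design.

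Within each triangle, this exchanges the two arm sizes and treats the records symmetrically. So $Z'$ has the same law as $Z$.

Let $\lambda=n/(2\cdot9^{v+q})\ge1$. Then $\mathbb EJ_A^2=\lambda$ and $\mathbb EJ_A^4\le\lambda+3\lambda^2\le4\lambda^2$. Hölder's inequality gives
$$\sqrt\lambda/2\le\mathbb E|J_A|\le\sqrt\lambda.$$
The upper bound proves the claim about $\mathbb E|F|$.

*Local imbalances.* Let $T\in\mathcal T_l$ with $v\le l<v+q$. Its centroid is a vertex of $\mathcal T_{l+1}$. Let $\omega_T$ be the piecewise linear hat function of height $3^{-l-1}$ at that vertex. It vanishes outside $T$, its partial derivatives lie in $\{0,\pm1\}$, and its average over $T$ is $\frac29\,3^{-l-1}$. Put
$$Y_T=\sum_{i\in F}y_i\omega_T(\mathbf z_i)=\sum_{A\subset T}\mathrm{sign}(J_A)\,W_A,\qquad W_A=\sum_{i\in F,\ \mathbf z_i\in A}\omega_T(\mathbf z_i).$$
The sum over $A$ has $m_l=9^{v+q-l}$ terms. Given the positions and $F$, its nonzero signs are independent and fair. Given the triangle containing each record, the treatments and $F$, the positions are uniform within their triangles. So $\mathbb EW_A$ is $\mathbb E|J_A|$ times the average of $\omega_T$ over $A$.

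Put $\tau_l=3^{-l-1}\sqrt{m_l\lambda}$. Khintchine's inequality [22] says that $\mathbb E|\sum\pm W_A|\ge(\frac12\sum W_A^2)^{1/2}$ for fixed $W_A$ and independent fair signs. Therefore
$$\mathbb E|Y_T|\ge\frac{\sum_A\mathbb EW_A}{\sqrt{2m_l}}\ge\frac{\tau_l}{9\sqrt2},\qquad \mathbb EY_T^2\le\tau_l^2,\qquad|\mathcal T_l|\,\tau_l=\frac{\sqrt{2n}}3.\tag{9}$$

*The test function.* Let $\eta=1/(72\sqrt q)$ and $\phi_v=0$. Given $\phi_l$, which is linear on each $T\in\mathcal T_l$, call $T$ *active* if $\|\nabla\phi_l\|_2\le1/2$ there. Set
$$\phi_{l+1}=\phi_l+\eta\sum_{T\text{ active}}\mathrm{sign}(Y_T)\,\omega_T,\qquad\phi=\phi_{v+q}.$$
Then $\|\nabla\phi\|_\infty\le1/2+\eta\le1$ and $|\phi|\le\sum_{l\ge v}3^{-l-1}=3^{-v}/2$.

Since $\int_T\nabla\omega_T=0$, the successive gradient increments are orthogonal in $L^2([0,1]^2)$. Thus $\int\|\nabla\phi_l\|_2^2\le2\eta^2q$. By Markov's inequality, the fraction of inactive triangles is always at most $8/72^2$. The Cauchy–Schwarz inequality and (9) now give
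$$\mathbb E\sum_{T\text{ active}}|Y_T|\ge\Big(\frac1{9\sqrt2}-\frac{\sqrt8}{72}\Big)|\mathcal T_l|\,\tau_l=\frac{\sqrt n}{54}.$$
Finally,
$$\langle\phi,Z\rangle-\langle\phi,Z'\rangle=2\sum_{i\in F}y_i\phi(\mathbf z_i)=2\eta\sum_{l=v}^{v+q-1}\sum_{T\text{ active}}|Y_T|.$$
The lemma follows with $c_0=1/(72\cdot54)$. ∎

We now prove part (ii). Since $\Lambda\ge1$, we may assume that $n$ exceeds an absolute constant. Put
$$q=\lceil25/c_0^2\rceil+\lceil\log_3\Lambda\rceil,\qquad v_0=\lceil0.4\log_3n\rceil,\qquad \ell_n=\lfloor\tfrac12\log_3(n/2)\rfloor-v_0.$$
Then $\ell_n\ge0.1\log_3n-3$.

Suppose $q\le\ell_n$, and put $u_j=3^{-v_0-jq}$. For $0\le j<\lfloor\ell_n/q\rfloor$, apply Lemma 17 with $v=v_0+jq$. Apply Lemma 16 to each realization, with $(s,u)=(u_{j+2},u_j)$.

We have $\Lambda\le3^q$, $u_jr\le\sqrt n$ and $\mathbb EI(Z)\le\sqrt n$. So the last two terms in Lemma 16 have total expectation at most $(\sqrt2+1)\sqrt n+2\sqrt n\le5\sqrt n$. Hence
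$$2\,\mathbb EK_{u_{j+2},u_j}\ge2c_0\sqrt{qn}-5\sqrt n\ge c_0\sqrt{qn}.$$
Summing over $j$ and using (7) gives
$$\mathbb E\,\mathrm{cost}(M)\ge\frac{c_0\,\ell_n\sqrt n}{16\sqrt q}.\tag{10}$$

The theorem of Ajtai, Komlós and Tusnády [20] bounds the expected optimal matching cost between two independent uniform samples of size $m\ge2$ in the square by $O(\sqrt{m\log m})$. Condition on the treatments and use equally many records from each arm. This gives $\mathbb E\,\mathrm{OPT}=O(\sqrt{n\log n})$.

Comparing with (10) shows that $q\ge c'\log n/\rho^2$ for an absolute $c'>0$. The same inequality holds if $q>\ell_n$. Since $q=\log_3\Lambda+O(1)$, part (ii) follows. ∎

## VII. Proofs of Theorem 6 and Corollaries 8 and 11

In the range of Theorem 6, $n^{1/\rho^2}\ge\log n$. For large $n$, constant factors can therefore be absorbed into the constants in the exponents.

*Proof of Theorem 6.* If a complete rule has sensitivity $L$, then $S$ changes by at most $2L$ between neighbors. So the rule is $2L$-stable. Restrict the covariates to one coordinate axis and apply Theorem 10(i) to obtain the lower bound.

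For the upper bound, let $k=\lfloor(\rho/(210d))^2\rfloor$. If $k<2$, use an optimal matching, whose sensitivity is at most $n\le n^{2(210d)^2/\rho^2}$. Otherwise, Theorem 7 gives
$$\log L=O\Big(d\log k+\frac{d\log(dn)}k\Big)=O\Big(\frac{d^3\log n}{\rho^2}\Big).$$
Here we used $n\ge d$ and $\log k\le\log\log n\le\log n/\rho^2$. ∎

*Proof of Corollary 8.* Couple the matchings on two neighbors as in Definition 2. The paired datasets then differ by at most $2L$ insertions and deletions. Group privacy bounds the ratio of output probabilities by $e^\epsilon$ for each realization of the coupling. Averaging proves (i).

For (ii), the coupled objectives (2) are $\gamma$-strongly convex, and their gradients differ by at most $2WL$ everywhere. Their minimizers are therefore within $2WL/\gamma$ of each other, as in [6]. The two output densities have ratio at most $e^\epsilon$, and averaging again gives $\epsilon$-DP. Taking expectations in the gradient bound gives the same sensitivity for $\hat{\boldsymbol\theta}_\pi$. The norm of the noise has a gamma distribution with shape $p$ and scale $2WL/(\gamma\epsilon)$, which gives its mean. ∎

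*Proof of Corollary 11.* For the upper bound, take the rule from Theorem 6 and add Laplace noise of scale $2L/\epsilon$ to $S$.

For the lower bound, let $\mathcal A$ have accuracy $\beta$. Suppose $D$ and $D'$ differ in at most $t_0=\lfloor1/\epsilon\rfloor$ records and $|S(D)-S(D')|>2\beta$. The two success intervals are then disjoint, and group privacy gives
$$0.9\le0.1\,e+t_0\,e\,\delta\le0.2\,e,$$
which is false. So $S$ changes by at most $2\beta$ over $t_0$ replacements.

Since $t_0\ge1/(2\epsilon)$ and $\epsilon r\ge1$, datasets differing in $t$ records satisfy
$$|S(D)-S(D')|\le2\beta(2\epsilon t+1)\le4\beta\epsilon(t+r).$$
The rule is thus $\max(1,4\beta\epsilon)$-stable. By Theorem 10(i), this maximum is at least $c\,n^{c/\rho^2}$, which exceeds 1 for large $n$. The bound on $\beta$ follows. ∎
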